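\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\operatorname{wt}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An asymptotically sharp form of Kung's theorem\\ for binary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Kung's theorem bounds the critical exponent of a linear code of dimension $k$ and dual distance $d$ by $k-d+3$. We prove that the maximum over binary codes of dual distance at least $d$ is $(2+o(1))k/d$, when $d\to\infty$ and $d\log d=o(k)$. This follows from a theorem which, for any fixed finite field and any fixed index in the dual weight hierarchy, reduces the problem asymptotically to that of the largest length of a code, provided $d$ and $k/d$ are large. For binary codes and $d=5$ we show by a different construction that the maximum is $(1/2+o(1))k$.
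\end{abstract}

\section{Introduction and main result}

Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$. For $1\le i\le n$, let $\gamma_i$ be the least number of codewords whose supports together contain $i$ or more coordinates. The number $\gamma_n$ is the \emph{critical exponent} of Crapo and Rota~\cite{CR}, also called the covering dimension~\cite{BS}. Write $d_r^\perp$ for the least support size of an $r$-dimensional subcode of $C^\perp$, with $d_r^\perp=\infty$ if $r>n-k$. Thus $d^\perp=d_1^\perp$ is the girth of the matroid of a generator matrix of $C$.

The \emph{code with columns} $x_1,\ldots,x_n\in\Fq^k$ consists of the words $(f(x_1),\ldots,f(x_n))$, where $f$ runs through the linear forms. Its dimension is at most $k$, and its dual is the space of linear relations among the $x_i$. Looking at common kernels of forms gives the following description (cf.~\cite{BS,JSV}).

\begin{proposition}\label{geom}
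Let $C$ have non-zero columns $x_1,\ldots,x_n\in\Fq^k$, and let $r\le n$ and $c\le k$. Then $\gamma_{n+1-r}>c$ if and only if every subspace of codimension $c$ contains at least $r$ of the columns.
\end{proposition}

Our starting point is the next result. It is due to Kung~\cite{K} for $r=1$, and to Johnsen, Shiromoto and Verdure~\cite{JSV} in general.

\begin{theorem}[\cite{K,JSV}]\label{kung}
For a non-degenerate $[n,k]$ code and $1\le r\le n-k$,
\[\gamma_{n+1-r}\le k+r-d_r^\perp+2.\]
\end{theorem}

Britz and Shiromoto~\cite{BS} lowered Kung's bound by one for most codes, and the bound has been extended to almost affine codes~\cite{JV} and to additive codes~\cite{A}. Both \cite{BS} and \cite{JSV} investigate how close such bounds are to the truth. We therefore study the best possible bound.

\begin{definition}
Fix $q$. For $k\ge d\ge r+2$, consider all non-degenerate codes over $\Fq$ of length $n\ge r$ and dimension at most $k$, with $d_r^\perp\ge d$. Let $\Gamma_r(k,d)$ be the largest value of $\gamma_{n+1-r}$ among them, and $N_r(k,d)$ the largest length.
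\end{definition}

Requiring dimension exactly $k$ gives the same numbers, since we may adjoin independent columns. Standard counting arguments, recalled in Section~2, give:

\begin{proposition}\label{easy}
Let $k\ge d\ge r+2$ and $e=\lfloor (d-1)/(r+1)\rfloor$. Then
\[\Gamma_r(k,d)\le\log_q\frac{N_r(k,d)}{d}+2\quad\text{and}\quad
\frac kd-3\le\log_q\frac{N_r(k,d)}{d}<\frac{k+r-1}{e}-1.\]
In particular $\Gamma_r(k,d)\le\lceil (k+r-1)/e\rceil$.
\end{proposition}

The difficulty is to prove a matching lower bound. Take $q=2$, $r=1$ and $d$ large, so that the upper bound is about $2k/d$. A long code need not have a large critical exponent: the dual of an extended BCH code contains the all-one word, and so has $\gamma_n=1$. Random columns keep the dual distance only up to about the Gilbert--Varshamov length, which corresponds to the exponent $k/d$. For duals of BCH codes, the Carlitz--Uchiyama bound guarantees a common zero for about $\frac12\log_2n$ words (cf.\ Cohen and Z\'emor~\cite{CZ}), which is again about $k/d$. We know of no earlier lower bound that comes closer than this factor of two.

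The main result shows that, after a small increase of the dimension, the length is the only restriction.

\begin{theorem}[Main result]\label{main}
Fix $q$ and $r$. There are constants $\kappa$ and $t_0$ with the following property. Let $k,d$ be positive integers such that
\[t=\Big\lfloor\tfrac12\min\big(\log_qd,\sqrt{k/d}\,\big)\Big\rfloor\ge t_0,\]
and put $\varepsilon=\kappa(\log_2t)/t$ and $k_0=\lfloor(1-\varepsilon)k\rfloor$. Then
\[\log_q\frac{N_r(k_0,d)}{d}-\varepsilon\,\frac kd\ \le\ \Gamma_r(k,d)\ \le\ \log_q\frac{N_r(k,d)}{d}+2.\]
\end{theorem}

Both logarithms have order $k/d$ by Proposition~\ref{easy}, and $\varepsilon\to0$ whenever $d$ and $k/d$ tend to infinity. For binary codes we obtain the sharp forms of Kung's bound and of the next case of Theorem~\ref{kung}.

\begin{corollary}\label{binary}
Let $q=2$. If $d\to\infty$ and $d\log d=o(k)$, then
\[\Gamma_1(k,d)=(2+o(1))\frac kd\qquad\text{and}\qquad\Gamma_2(k,d)=(3+o(1))\frac kd.\]
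\end{corollary}

\begin{proof}
The upper bounds are in Proposition~\ref{easy}. Let $r\in\{1,2\}$, $e=\lceil d/(r+1)\rceil$ and $m=\lfloor k_0/e\rfloor$. By the BCH bound~\cite{MS}, the binary code with columns $(y,y^3,\ldots,y^{2e-1})$, $y\in\F_{2^m}^*$, has $d_1^\perp>2e$. It also has $d_2^\perp>3e$, since the support size of a two-dimensional binary code is half the sum of its three non-zero weights. Hence $N_r(k_0,d)\ge2^m-1$. Now $m=(r+1-o(1))k/d$ and $\log d=o(k/d)$, so Theorem~\ref{main} gives the result.
\end{proof}

Over other fields the growth of $N_r(k,d)$ is in general unknown, even for $r=1$. The two problems nevertheless have asymptotically the same answer.

\begin{corollary}\label{allq}
For fixed $q$ and $r$, as $d\to\infty$,
\[\limsup_{k\to\infty}\frac{\Gamma_r(k,d)}k=\Big(1-O\Big(\frac{\log\log d}{\log d}\Big)\Big)\limsup_{k\to\infty}\frac{\log_qN_r(k,d)}k.\]
\end{corollary}

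\begin{proof}
Let $\ell$ be the limit superior on the right, so that $\ell\ge1/d$ by Proposition~\ref{easy}. For large $k$ we have $t=\lfloor\frac12\log_qd\rfloor$. By Theorem~\ref{main}, the left side lies between $(1-\varepsilon)\ell-\varepsilon/d\ge(1-2\varepsilon)\ell$ and $\ell$.
\end{proof}

Theorem~\ref{main} says nothing about small $d$. In Section~3 we use a second construction to treat the duals of binary double-error-correcting codes, for which Kung's bound is $k-2$.

\begin{theorem}\label{five}
For $q=2$ and $k\ge5$,
\[\frac k2-O(k^{9/10}\log^2k)\le\Gamma_1(k,5)\le\Big\lceil\frac k2\Big\rceil.\]
\end{theorem}

\begin{remark}
For $r=1$ these are statements about matroids. In the range of Corollary~\ref{binary}, the largest critical exponent of a binary matroid of rank $k$ and girth at least $d$ is $(2+o(1))k/d$. Both of our constructions are probabilistic.
\end{remark}

\section{Proof of the asymptotic form of Kung's bound}

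In this section implied constants depend only on $q$ and $r$. We use the usual estimate that, for $0<x\le B$, the number of linear combinations of at most $x$ out of $B$ given vectors is at most
\begin{equation}\label{ball}
(3qB/x)^x.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{easy}]
We first bound the length $n\ge d$ of a code with $d_r^\perp\ge d$ by sphere packing (cf.~\cite{CLZ}). Suppose that a coset of $C^\perp$ contains more than $q^{r-1}$ words of weight $e$. Then $r+1$ of them are affinely independent. Their differences span an $r$-dimensional subcode of $C^\perp$ with support size at most $(r+1)e<d$, which is impossible. Hence
\[(n/e)^e(q-1)^e\le\binom ne(q-1)^e\le q^{k+r-1}.\]
As $e/d<1/2$ and $2(q-1)\ge q$, the upper bound on $N_r(k,d)$ follows.

Next take a maximal set of vectors in $\Fq^k$ of which any $d-1$ or fewer are independent. It spans, so its size $n$ is at least $k\ge d$. Every vector is a combination of fewer than $d$ of its members, so $q^k\le(3qn/d)^d$ by \eqref{ball}. This gives the lower bound on $N_r(k,d)$.

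Finally, let $C$ be one of the codes in the definition, and let $m=\lfloor\log_q(N_r(k,d)/d)\rfloor+1$. On average, $m$ random codewords have $nq^{-m}<d$ common zeros. Choose $m$ words with fewer than $d$ common zeros. The relations among the corresponding columns form a space of dimension at most $r-1$, so all but at most $r-1$ of these columns form an independent set. One more codeword is non-zero on that set. Thus $\gamma_{n+1-r}\le m+1$.
\end{proof}

To prove the lower bound we add independent random errors to the columns of a longest code. An error must be able to move any column into any subspace of codimension $c$, where $c$ has order $k/d$. At the same time, the combinations of $d$ errors must lie in a set of size $q^{o(k)}$. The next lemma provides such errors.

\begin{lemma}\label{noise}
Let $k,c,t$ be integers with $t\ge6$, $t^2\le c$ and $cq^t\le k$, and put $a=\lceil c/t\rceil$. There are a set $\mathcal G$ of $O(kt)$ vectors in $V=\Fq^k$ and a random vector $\eta\in V$ such that:
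\begin{enumerate}
\item[(i)] $\eta$ is always a linear combination of $O(a)$ members of $\mathcal G$;
\item[(ii)] $\Pr(\eta\in X)\ge q^{-c-5a}$ for every affine subspace $X$ of codimension $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $t\le a\le c$. Put $K=\lceil3kt/a\rceil$, so that $K\ge2q^t$. Choose $2a$ blocks of $K$ vectors each, all independent and uniform in $V$. These are $O(kt)$ vectors. Given the blocks, let $\xi_1,\ldots,\xi_{2a}$ be independent, with $\xi_i$ uniform in the $i$-th block, and put $\xi=\xi_1+\cdots+\xi_{2a}$.

\medskip\noindent\emph{Claim.} The blocks can be chosen so that, for every surjective linear map $\pi:V\to\Fq^c$, there is a function $f$ on $\Fq^c$ with
\begin{equation}\label{flat}
0\le f(y)\le\Pr(\pi\xi=y),\qquad\sum_yf(y)\ge4^{-a},\qquad\max f\le q^{3a-c}.
\end{equation}

Fix $\pi$ and expose the blocks in order. Some blocks will be called successes. After $i$ blocks, of which $h$ were successes, we maintain a function $f\ge0$ which is bounded above by the law of $\pi(\xi_1+\cdots+\xi_i)$ and satisfies
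\[\sum f\ge4^{-h},\qquad\max f\le\lambda:=q^{-th}.\]
Initially $f$ is the indicator function of $0$. Let $y_1,\ldots,y_K$ be the images under $\pi$ of the next block. They are independent and uniform in $\Fq^c$. If the block is not a success, we replace $f$ by the average of its translates $f(\,\cdot-y_u)$, which keeps all the conditions.

A block can be a success only if $\lambda>q^{3a-c}$. In that case start with $\phi=0$, and for $u=1,\ldots,K$ do the following. Put
\[\Sigma=\{y:\phi(y)\ge\lambda K/(2q^t)\},\]
and add to $\phi$ the restriction of $f(\,\cdot-y_u)$ to the complement of $\Sigma$. Call $y_u$ \emph{wasted} if more than half of the mass of $f(\,\cdot-y_u)$ lies on $\Sigma$. Since $\sum\phi\le K$, we have $|\Sigma|\le2q^t/\lambda\le2q^{c-2a}$. The expected fraction of the mass lying on $\Sigma$ is $|\Sigma|q^{-c}$. By Markov's inequality, $y_u$ is wasted with probability at most $4q^{-2a}$, whatever the earlier vectors were. At the end of the block,
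\[\max\phi\le\lambda K/(2q^t)+\lambda\le\lambda Kq^{-t}.\]
The block is a success if at most $K/2$ of its vectors were wasted. Then $\sum\phi\ge\frac K4\sum f$, and replacing $f$ by $\phi/K$ gives the required conditions with $h+1$ in place of $h$.

After $a$ successes we would have $\lambda\le q^{-c}$, so always $h\le a$. Hence \eqref{flat} holds at the end unless we still have $\lambda>q^{3a-c}$. In that event more than $a$ blocks have failed, and more than $aK/2$ vectors were wasted. The probability of this is at most
\[2^{2aK}(4q^{-2a})^{aK/2}=(64q^{-2a})^{aK/2}\le q^{-a^2K/2}\le q^{-3kc/2}.\]
There are at most $q^{kc}$ maps $\pi$, and the claim follows.

\medskip
Fix such blocks. We now smooth $\xi$ by a random walk on a small-bias set (cf.~\cite{NN}). By Hoeffding's inequality and a union bound, there is a list of $\lceil9k\ln q\rceil$ vectors in $V$ such that every non-zero linear form vanishes on at most three quarters of them. Let $\mathcal G$ consist of the blocks and this list. Let $\zeta$ be a uniform member of the list, multiplied by an independent uniform element of $\Fq$. Choose $j=O(a)$ with $(3/4)^jq^{5a}\le1/2$, and let $\eta$ be the sum of two copies of $\xi$ and $j$ copies of $\zeta$, all independent. Then (i) holds.

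Write $X=\pi^{-1}(y)$ with $\pi$ as above, take $f$ from \eqref{flat}, and put $f_0=f/\sum f$. Then $\max f_0\le q^{5a-c}$. With $\widehat{f_0}(\chi)=\sum_xf_0(x)\chi(x)$ for additive characters $\chi$, Parseval's identity gives
\[\sum_\chi|\widehat{f_0}(\chi)|^2=q^c\sum_xf_0(x)^2\le q^{5a}.\]
Let $\sigma$ be the law of $\pi\zeta$. For non-trivial $\chi$, the coefficient $\widehat\sigma(\chi)$ is the fraction of the list on which a certain non-zero form vanishes, so it lies in $[0,3/4]$. By Fourier inversion,
\[\Pr(\pi\eta=y)\ge16^{-a}(f_0*f_0*\sigma^{*j})(y)\ge16^{-a}q^{-c}\big(1-(3/4)^jq^{5a}\big)\ge q^{-c-5a}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Only the lower bound remains. We choose $\kappa\ge1$ large, and then $t_0$ large, so that in particular $\varepsilon\le1/10$. The implied constants below do not depend on $\kappa$. Put
\[n=N_r(k_0,d),\qquad c=\lfloor\log_q(n/d)-\varepsilon k/d\rfloor.\]
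It suffices to prove that $\Gamma_r(k,d)>c$.

Proposition~\ref{easy} gives $k/(2d)\le c\le(r+2)k/d$. Hence $t^2\le k/(4d)\le c$ and $cq^t\le(r+2)k/\sqrt d\le k$. So Lemma~\ref{noise} applies, with $a=O(k/(dt))$. There is a constant $\kappa_1$ such that $|\mathcal G|\le\kappa_1kt$, and such that every linear combination of at most $d$ values of $\eta$ belongs to the set $\mathcal E$ of linear combinations of at most $\kappa_1k/t$ members of $\mathcal G$. By \eqref{ball}, for $\kappa$ large enough,
\[|\mathcal E|\le(3qt^2)^{\kappa_1k/t}\le q^{\varepsilon k}\qquad\text{and}\qquad5a\le\frac{\varepsilon k}{2d}.\]

Let $V_0$ be a maximal subspace of $V$ with $V_0\cap\mathcal E=\{0\}$. As $\mathcal E$ is closed under scalar multiplication, maximality gives $V_0+\mathcal E=V$. Thus $\dim V_0\ge k_0$, and we can find $s_1,\ldots,s_n\in V_0$ which are the columns of a non-degenerate code $C_0$ with $d_r^\perp\ge d$. Let $\eta_1,\ldots,\eta_n$ be independent copies of $\eta$, and let $C$ be the code with columns
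\[x_i=s_i+\eta_i,\qquad i=1,\ldots,n.\]

Suppose that $\sum\alpha_ix_i=0$ with fewer than $d$ non-zero coefficients. Then
\[\sum\alpha_is_i=-\sum\alpha_i\eta_i\in V_0\cap\mathcal E=\{0\}.\]
So every word of $C^\perp$ of weight less than $d$ lies in $C_0^\perp$. Consequently $C$ is always non-degenerate and has $d_r^\perp\ge d$.

Now let $U\subseteq V$ be a subspace of codimension $c$. The events $x_i\in U$ are independent, and each has probability at least $q^{-c-5a}$. Since $\varepsilon k/d\ge k/(dt)\ge2\sqrt{k/d}$, the expected number $\mu$ of columns in $U$ satisfies
\[\mu\ge nq^{-c-5a}\ge d\,q^{\varepsilon k/(2d)}\ge d\,q^{\sqrt{k/d}}.\]
On the other hand $kc\le(r+2)d(k/d)^2$. For $t_0$ large we therefore have $\mu\ge9kc\ln q$ and $\mu\ge2r$. By Chernoff's inequality, $U$ contains fewer than $r$ columns with probability at most $\exp(-\mu/8)<q^{-kc}$. There are at most $q^{kc}$ subspaces $U$. Hence, for some choice of the $\eta_i$, each of them contains at least $r$ columns, and $\gamma_{n+1-r}>c$ by Proposition~\ref{geom}.
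\end{proof}

\section{An analysis of sharpness for dual distance five}

For $d=3$, the simplex codes attain the bound $\Gamma_1(k,3)\le k$ of Proposition~\ref{easy}. We now show that for $q=2$ the bound $\Gamma_1(k,5)\le\lceil k/2\rceil$ is sharp to first order. This is Theorem~\ref{five}.

We shall split the columns of a BCH parity check matrix into parts and translate each part at random. A relation which meets every part an even number of times is unaffected by the translations. The following proposition is used to exclude all other short relations.

From now on $k$ is large, $V=\F_2^k$, logarithms have base $2$, and $[J]=\{1,\ldots,J\}$.

\begin{proposition}\label{pieces}
There are $\Delta=O(k^{9/10}\log^2k)$ and sets $B_a\subseteq V$, indexed by a set $\mathcal A$ with $|\mathcal A|\le2^\Delta$, with the following properties.
\begin{enumerate}
\item[(i)] If $j\le4$, $x_i\in B_{a_i}$ and $x_1+\cdots+x_j=0$, then every index occurs an even number of times among $a_1,\ldots,a_j$.
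\item[(ii)] For every subspace $U$ of dimension at least $k/2$, there are at least $k^3$ indices $a$ with $|U\cap B_a|\ge2^{-\Delta}|U|$.
\end{enumerate}
\end{proposition}

We shall twice use the Paley--Zygmund inequality: if $Z\ge0$ and $0<\E Z^2\le M(\E Z)^2$, then $\Pr(Z\ge\frac12\E Z)\ge1/(4M)$.

\begin{proof}[Proof of Theorem~\ref{five}, assuming Proposition~\ref{pieces}]
As $\Gamma_1(k,5)$ is non-decreasing in $k$, we may take $k$ even. Identify $V$ with $\F_{2^{k/2}}^2$, and let $S_0=\{(\alpha,\alpha^3):\alpha\in\F_{2^{k/2}}\}$. A non-zero vector is the sum of at most one unordered pair from $S_0$.

Choose, independently and uniformly, a vector $v_a\in V$ for each $a\in\mathcal A$, and an index $a(y)\in\mathcal A$ for each $y\in S_0$. Let $S$ consist of those points $y+v_{a(y)}$ which lie in $B_{a(y)}$. Suppose that $j$ distinct points of $S$ have sum zero, where $1\le j\le4$. By (i), $j$ is even and the translations cancel. So two or four distinct points of $S_0$ have sum zero, which is impossible. Hence the code with columns $S$ has $d^\perp\ge5$.

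Let $U$ be a subspace of dimension $u=\lceil k/2+\Delta+\log(2k^3|\mathcal A|)\rceil$. For an index $a$ as in (ii), put $Y=U\cap B_a$ and $Z_a=|\{y\in S_0:y+v_a\in Y\}|$. Then
\[\E Z_a=2^{-k/2}|Y|\ge2k^3|\mathcal A|,\qquad\E Z_a^2\le2^{-k}\big(2^{k/2}|Y|+2|Y|^2\big)\le3(\E Z_a)^2.\]
So $Z_a\ge k^3|\mathcal A|$ with probability at least $1/12$. These events are independent, so one of them occurs except with probability at most $\exp(-k^3/12)$. Given the translations and such an $a$, one of the points counted by $Z_a$ receives the index $a$, except with probability at most $\exp(-k^3)$. In that case $S$ meets $U$. There are at most $2^{k^2}$ subspaces, so some $S$ meets every subspace of dimension $u$. By Proposition~\ref{geom}, $\Gamma_1(k,5)>k-u$, as required.
\end{proof}

It remains to prove Proposition~\ref{pieces}. We use the parameters
\begin{gather*}
z=2\lfloor k^{1/10}/\log k\rfloor,\quad R=z^3,\quad J=2R^2,\quad w=R(\lceil\log R\rceil+8),\\
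s=\lceil7k/R^2\rceil,\quad b=sz,\quad m=bz,\quad\theta=s^2/b,\\
\nu=\lceil2k/m\rceil,\quad W=w(m+b)+4b\nu+1.
\end{gather*}
The numbers $\theta,b,m,\nu$ have orders $k/z^7$, $k/z^5$, $k/z^4$, $z^4$, respectively. Hence $w<\nu$, and
\begin{equation}\label{sizes}
W+J\theta=O(k^{9/10}\log^2k),\qquad R\log k=o(\theta),\qquad\theta=o(b).
\end{equation}

The first ingredient is a set system. It is a variant of the construction which Balodis, Ben-David, G\"o\"os, Jain and Kothari~\cite{BBGJK} used for the Alon--Saks--Seymour problem.

\begin{lemma}\label{system}
There is a family $\mathcal P$ of at most $R^2(R+1)^R$ pairs $(L,T)$, with $\emptyset\ne L\subseteq T\subseteq[J]$ and $|T|\le w$, such that:
\begin{enumerate}
\item[(i)] any $(L,T),(L',T')\in\mathcal P$, distinct or not, have $L\cap T'\ne\emptyset$ or $L'\cap T\ne\emptyset$;
\item[(ii)] every $F\subseteq[J]$ with $|F|<R^2/2$ is disjoint from $L$ for some $(L,T)\in\mathcal P$.
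\end{enumerate}
\end{lemma}

\begin{proof}
Arrange half of $[J]$ in $R$ rows of length $R$, and call the other $R^2$ elements flags. Attach $\lceil\log R\rceil$ independent random rows to each flag. For a set $Z$ of at most $R/2$ rows, let $Z^*$ be the set of flags all of whose rows belong to $Z$. Its size is binomial with mean at most $R$, so $\Pr(|Z^*|\ge6R)\le2^{-6R}$. We may therefore assume that $|Z^*|\le6R$ for all such $Z$.

A member of $\mathcal P$ is obtained by choosing a flag $f$, a set $Z$ of at most $R/2$ rows, and one element in each row outside $Z$. Let $L$ consist of $f$ and the chosen elements. Let $T$ be the union of $L$, $Z^*$ and the rows attached to $f$. The bounds on $|\mathcal P|$ and $|T|$ follow.

For (i), let $(L',T')$ come from the set of rows $Z'$. If a row attached to $f$ lies outside $Z'$, then $L'$ meets $T$. Otherwise $f\in L\cap T'$. For (ii), let $Z$ be the set of rows contained in $F$, and choose $f$ and the other elements outside $F$.
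\end{proof}

Put $\mathcal A=\mathcal P\times[k^3]$, and write $(L_a,T_a)$ for the first component of $a\in\mathcal A$. By \eqref{sizes}, $\log|\mathcal A|=o(\theta)$. The second ingredient is a form of Ruzsa's niveau sets~\cite{R,G}.

\begin{lemma}\label{labels}
There are vectors $\beta_a\in\F_2^b$, $a\in\mathcal A$, any four of which are independent, and a set $A\subseteq\F_2^b$ with $|A|\ge2^{b-257\theta}$, such that no element of $A+A$ is within Hamming distance $4s$ of a non-zero vector in the span of the $\beta_a$.
\end{lemma}

\begin{proof}
Let $g=\lceil\log(|\mathcal A|+1)\rceil$, and let $M:\F_{2^g}^2\to\F_2^b$ be a random $\F_2$-linear map. Let $A$ be the set of words $v$ of weight $b/2-8s$ such that $\wt(v+My)>b/2-4s$ for all $y\ne0$. By Hoeffding's inequality, a given word of that weight fails this test with probability at most $2^{2g}\exp(-32\theta)\le1/2$. The binary entropy function is at least $1-4x^2$ at $1/2-x$. So for some $M$,
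\[|A|\ge\frac12\binom b{b/2-8s}\ge\frac{2^{b-256\theta}}{2(b+1)}\ge2^{b-257\theta}.\]
If $v,v'\in A$ and $\wt(v+v'+My)\le4s$, then $\wt(v+My)\le b/2-4s$, and so $y=0$. Taking $v=v'$ shows that $M$ is injective. Put $\beta_a=M(\alpha_a,\alpha_a^3)$ for distinct non-zero $\alpha_a\in\F_{2^g}$.
\end{proof}

Next we choose linear maps $\psi_l:V\to\F_2^m$ and $\pi_l:V\to\F_2^b$ for $l\in[J]$, and write $\Phi=(\psi_l,\pi_l)_{l\in[J]}$. For a subspace $U$, the image $\Phi(U)$ is a binary code of length $J(m+b)$. Let $\mathcal R(U)$ be the span of the words of weight at most $W$ in $\Phi(U)^\perp$.

\begin{lemma}\label{generic}
The maps can be chosen so that:
\begin{enumerate}
\item[(i)] a non-zero vector lies in the kernels of fewer than $\nu$ of the $\psi_l$;
\item[(ii)] $\dim\mathcal R(U)<3k$ whenever $\dim U\ge k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Phi$ uniformly. Then (i) fails with probability at most $2^kJ^\nu2^{-m\nu}=o(1)$. The number of words of weight at most $W$ is $2^{O(W\log k)}\le2^{k/4}$. If $\dim U=u$, then $3k$ given independent words all lie in $\Phi(U)^\perp$ with probability $2^{-3ku}$. So (ii) fails with probability at most $\sum_{u\ge k/2}2^{ku}\,2^{3k^2/4}\,2^{-3ku}=o(1)$.
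\end{proof}

Fix these maps. The sets $B_a$ also depend on functions $h_l:\F_2^m\to\F_2^b$, which will be chosen in Lemma~\ref{soft}.

\begin{definition}
A vector $x\in V$ is \emph{sharp at $l$ with value $\beta$} if $\psi_lx=0$ and $\wt(\pi_lx+\beta)\le s$. It is \emph{soft at $l$} if $\psi_lx\ne0$ and $\pi_lx\in A+h_l(\psi_lx)$. The set $B_a$ consists of the vectors which are
\begin{itemize}
\item sharp with value $\beta_a$ at every $l\in L_a$;
\item sharp with value $0$ at every $l\in T_a\setminus L_a$;
\item either soft, or sharp with value $0$, at every other $l$.
\end{itemize}
\end{definition}

\begin{proof}[Proof of Proposition~\ref{pieces}(i)]
Consider an $l$ at which at most two of the $x_i$ are soft. As $\sum\psi_lx_i=0$, either none is soft, or exactly two are soft and they have the same image under $\psi_l$. In both cases the sum of $\pi_lx_i$ over the soft vectors lies in $A+A$. Since $\sum\pi_lx_i=0$, the sum of the values of the sharp vectors is within distance $4s$ of $A+A$. By Lemma~\ref{labels},
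\[\sum_{i:\,l\in L_{a_i}}\beta_{a_i}=0.\]
Any four of the $\beta_a$ are independent. Hence every index $a$ with $l\in L_a$ occurs an even number of times.

Suppose that $a$ occurs an odd number of times. If $j\le3$, then at most two vectors are soft at any $l\in L_a$, a contradiction. If $j=4$, then a second index $a'$ also occurs an odd number of times. By Lemma~\ref{system}(i) we may assume that there is an $l\in L_a\cap T_{a'}$. At least two of the four vectors are sharp at $l$, and we again have a contradiction.
\end{proof}

Let $X$ be a coset of a subspace $U'$ of dimension at least $k/4$, and let $G\subseteq[J]$. Call $(X,G)$ \emph{regular} if $(\psi_l)_{l\in H}$ has rank at least $b|H|$ on $U'$, for every $H\subseteq[J]\setminus G$ with $|H|<\nu$.

\begin{lemma}\label{soft}
The functions $h_l$ can be chosen so that, for every regular pair $(X,G)$, at least $2^{-258J\theta-2}|X|$ points of $X$ are soft at all $l\notin G$.
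\end{lemma}

\begin{proof}
Choose all values $h_l(y)$ independently and uniformly, and fix a regular pair. Let $X'$ be the set of $x\in X$ with $\psi_lx\ne0$ for all $l\notin G$. Then $|X'|\ge(1-J2^{-b})|X|\ge|X|/2$.

For the analysis, give every pair $(l,y)\in[J]\times\F_2^m$ an independent uniform colour in $[k^3]$. Let $Z_i$ count the $x\in X'$ such that, for all $l\notin G$, the vector $x$ is soft at $l$ and $(l,\psi_lx)$ has colour $i$. Put $p=|A|2^{-b}k^{-3}\ge2^{-258\theta}$ and $J'=J-|G|$. Then $\E Z_i=|X'|p^{J'}$.

For $v\in U'$ let $H(v)=\{l\notin G:\psi_lv=0\}$. Two points with difference $v$ are both counted with probability at most $p^{2J'-|H(v)|}$. For $v\ne0$ we have $|H(v)|<\nu$ by Lemma~\ref{generic}(i). By regularity, a given set $H$ with $|H|<\nu$ equals $H(v)$ for at most $2^{-b|H|}|X|$ vectors $v$. Using \eqref{sizes}, we get
\[\sum_{v\in U'}p^{-|H(v)|}\le p^{-J}+|X|\,(1+2^{-b}/p)^J\le3|X|.\]
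Thus $\E Z_i^2\le6(\E Z_i)^2$, and the event $Z_i\ge\frac12|X'|p^{J'}$ has probability at least $1/24$.

Fix a colouring for which the conditional probabilities of these $k^3$ events have sum at least $k^3/24$. Given the colouring, the events depend on disjoint sets of values $h_l(y)$, so they are independent. Hence the conclusion fails for $(X,G)$ with probability at most $\exp(-k^3/24)$. There are at most $2^{k^2+k+J}$ pairs, and the lemma follows.
\end{proof}

For the last step we need the defect form of Rado's theorem \cite[Section~11.2]{O}. Given finite sets $Y_1,\ldots,Y_n$ of vectors, the largest independent set obtained by choosing at most one vector from each $Y_i$ has size
\[\min_{I\subseteq[n]}\Big(\operatorname{rank}\bigcup_{i\in I}Y_i+n-|I|\Big).\]

\begin{proof}[Proof of Proposition~\ref{pieces}(ii)]
Let $\dim U\ge k/2$. Let $D$ be the code of all $y\in(\F_2^b)^J$ for which $(0,y_l)_{l\in[J]}$ is orthogonal to $\mathcal R(U)$. By Lemma~\ref{generic}(ii), $D$ has a parity check matrix with fewer than $3k$ rows. Its columns form $J$ blocks of size $b$. For $I\subseteq[J]$, let $\rho(I)$ be the rank of the columns in the blocks indexed by $I$.

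Choose $I$ minimizing $\rho(I)-s|I|$, and put $F=[J]\setminus I$. Comparison with $[J]$ gives $|F|<3k/s<R^2/2$. Comparison with $I'\subseteq I$ gives $\rho(I')+s|I\setminus I'|\ge\rho(I)$. Apply Rado's theorem to the blocks in $I$, each repeated $s$ times. It shows that their span has a basis with at most $s$ columns from each block. Consequently, any word which vanishes on the blocks in $F$ can be turned into a word of $D$ by changing at most $s$ coordinates in each block.

By Lemma~\ref{system}(ii), there is a pair $(L,T)\in\mathcal P$ with $L\cap F=\emptyset$. Let $a$ be any of the $k^3$ indices with this first component. We obtain $y\in D$ with
\begin{equation}\label{target}
\wt(y_l+\beta_a)\le s\quad(l\in L),\qquad\wt(y_l)\le s\quad(l\notin L).
\end{equation}

For $G\subseteq[J]$, put $U_G=\{x\in U:\psi_lx=0\text{ and }\pi_lx=0\text{ for all }l\in G\}$. Start with $G=T$. As long as there is a set $H\subseteq[J]\setminus G$ with $|H|<\nu$ such that $(\psi_l)_{l\in H}$ has rank less than $b|H|$ on $U_G$, add $H$ to $G$. Such a step lowers $\dim U_G$ by at most $2b|H|$, so throughout
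\[\dim U-\dim U_G\le w(m+b)+2b|G|.\]
We claim that $|G|<\nu$ at all times. This holds at the start. If it holds before a step, then afterwards $|G|<2\nu$. So $U_G$ has codimension less than $W$ in $U$ and is non-zero, and Lemma~\ref{generic}(i) gives $|G|<\nu$ again. When the process ends, $\dim U-\dim U_G<W$, and $(X,G)$ is regular for every coset $X$ of $U_G$.

The code $\{(\psi_lx,\pi_lx)_{l\in G}:x\in U\}$ has dimension less than $W$. Its dual is therefore spanned by words of weight at most $W$. Extended by zeros, these words belong to $\mathcal R(U)$. As $y\in D$, it follows that $(0,y_l)_{l\in G}$ lies in this code. In other words,
\[X=\{x\in U:\psi_lx=0\text{ and }\pi_lx=y_l\text{ for all }l\in G\}\]
is non-empty, and so is a coset of $U_G$. By \eqref{target}, and since $T\subseteq G$, every point of $X$ which is soft at all $l\notin G$ belongs to $B_a$. Lemma~\ref{soft} now gives $|U\cap B_a|\ge2^{-\Delta}|U|$ with $\Delta=W+258J\theta+2$. By \eqref{sizes}, $\Delta$ has the stated size, and $|\mathcal A|\le2^\Delta$.
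\end{proof}

\begin{remark}
For a fixed $d\ge6$ we have not determined the first-order growth of $\Gamma_1(k,d)$ in $k$. Corollary~\ref{allq} leaves a relative error of $O(\log\log d/\log d)$. It is natural to ask whether $\Gamma_1(k,2e+1)=(1+o(1))k/e$ over $\F_2$ for each fixed $e\ge3$, as it is for $e=1$ and $e=2$.
\end{remark}

\end{document}
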